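\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\GLT}{\mathrm{GLT}}

\begin{document}
\title{\bf GLT structures of rescaled quantum spin systems:\\ existence, obstructions and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Van de Ven, Khan and Serra-Capizzano proved that the normalized quantum Curie-Weiss Hamiltonian is a generalized locally Toeplitz (GLT) sequence with symbol zero, and asked whether a rescaling has a nonzero GLT symbol. We settle this question for all spin-$1/2$ Hamiltonians given by a nonconstant, symmetrically ordered polynomial in translation averages of local spin products. In the spin basis the answer is negative, for any number of levels and any block size. It is positive in a basis which is independent of the model and consists of product vectors over clusters of arbitrarily slowly growing size. For clusters of at most $L$ spins, we find the exact order of the least normalized Frobenius distance from a rescaled mean-field model to the GLT class. It is $0$, $L^{-1/4}$ or $L^{-1/4}\sqrt{\log L}$, according as the leading part of the polynomial depends on one, two or three linear forms. For the Heisenberg model in dimension $\ell$ the order is $L^{-1/(2\ell)}$.
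\end{abstract}

\section{Introduction}

The theory of GLT sequences attaches a symbol to a structured matrix-sequence, in a way that respects sums and products and determines the distribution of the singular values; see \cite{Tilli,Serra} for its origin and \cite{GS,BGS,reduced} for complete accounts. It was applied to quantum spin systems by van de Ven, Khan and Serra-Capizzano \cite{VKS}. Their main theorem says that the Curie-Weiss Hamiltonian of $N$ spins, divided by $N$, has GLT symbol zero. They ask whether a further rescaling gives a GLT sequence with nonzero symbol, possibly of multilevel, block or reduced type. They also ask for a treatment of local interactions, such as those of the Ising and Heisenberg models; see also \cite{Khan}.

We answer both questions for polynomials in translation averages of local spin-$1/2$ observables. Only one scale can give a nonzero symbol. At that scale the matrices, written in the spin basis, are not a multilevel block GLT sequence. For the Curie-Weiss model in a nonzero field, neither reordering the basis nor allowing reduced sequences helps (Corollary \ref{cor}). On the other hand, a single change of basis makes all the rescaled models GLT at once, with explicit nonzero symbols. The new basis vectors are products over clusters of spins, and the clusters may grow as slowly as one wishes (Theorem \ref{universal}). They cannot stay bounded: Theorems \ref{rate} and \ref{xyz} give the exact order of the remaining distance to the GLT class, for every mean-field model in our class and for Heisenberg-type models.

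The limiting eigenvalue distributions are not the new point. For mean-field models they follow from Kuperberg's central limit theorem \cite{Kup}, and Gaussian laws for fluctuation operators and spin chains are in \cite{GVV,HMH,KLW}. Together with Barbarino's theorem on diagonal sequences \cite{diagonal}, such laws make each Hamiltonian GLT in its own sorted eigenbasis. This gives no information on a prescribed basis, on a common basis, or on how local the basis can be.

Our rates come from a sharp estimate for the normalized Frobenius distance between the total spin and commuting matrices (Proposition \ref{spin}). The closest results known to us are in the operator norm. Ogata \cite{Ogata} approximated spin averages by commuting matrices, and Herrera \cite{Herrera} obtained rates by means of Berg's gradual exchange \cite{Berg}. Those error bounds exceed the scale $N^{-1/2}$ which matters here. We use Berg's device at all dyadic scales for the upper bound. For the lower bound we use, again at many scales, a dimension count in the spirit of the index obstruction of \cite{Choi,HL}. A similar logarithm appears in the finite Balian-Low theorem of Nitzan and Olsen \cite{NO}, which concerns Gabor bases.

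Section \ref{tools} collects the tools. Section \ref{models} introduces the models and answers the rescaling question. Section \ref{bounded} proves the rates, and Section \ref{end} lists open problems.

\section{Matrix-sequences and few-body operators}\label{tools}

We write $\tau$ for the normalized trace and $\|X\|_p=\tau(|X|^p)^{1/p}$ for the \emph{normalized} Schatten norms. The spectral norm is $\|X\|$, and $\|X\|_F$ is the unnormalized Frobenius norm. Given an orthonormal basis, $\diag X$ is the diagonal part of $X$ and $\off X=X-\diag X$. Thus $\|\off X\|_2$ is the distance from $X$ to the diagonal matrices. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{GLT sequences}

Let $A_N$ have size $d_N\to\infty$. We write $\{A_N\}\sim_\sigma\kappa$ if the empirical law of its singular values converges weakly to the law of a random singular value of $\kappa$ at a uniformly chosen point. The relation $\sim_\lambda$ is defined likewise with eigenvalues, and \emph{zero-distributed} means $\sim_\sigma0$. Two sequences are \emph{$\varepsilon$-close} if, for large $N$, their difference is $R_N+W_N$ with $\rank R_N\le\varepsilon d_N$ and $\|W_N\|\le\varepsilon$. This defines the topology of approximating classes of sequences (a.c.s.).

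Let $D_n(a)$ be the diagonal matrix with entries $a(i/n)$, and let $T_n(e^{ij\theta})$ have ones on the $j$-th subdiagonal and zeros elsewhere. A $d$-level $r$-block GLT sequence has size $n_1\cdots n_dr$, with every $n_i\to\infty$, and a measurable symbol $\kappa:[0,1]^d\times[-\pi,\pi]^d\to\mathbb C^{r\times r}$. We use the following facts \cite{GS,BGS}.

\begin{itemize}
\item[\bf G1.] If $\{A_N\}\sim_\GLT\kappa$, then $\{A_N\}\sim_\sigma\kappa$. If the matrices are Hermitian, also $\{A_N\}\sim_\lambda\kappa$.
\item[\bf G2.] The GLT sequences form a $*$-algebra and the symbol is a $*$-homomorphism. Its kernel consists of the zero-distributed sequences, which include those with $\|A_N\|_2\to0$.
\item[\bf G3.] For continuous $a_1,\dots,a_d$ and $E\in\mathbb C^{r\times r}$, the matrices
\[
D_{n_1}(a_1)T_{n_1}(e^{ij_1\theta})\otimes\cdots\otimes D_{n_d}(a_d)T_{n_d}(e^{ij_d\theta})\otimes E
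\]
have symbol $\prod_la_l(x_l)e^{ij_l\theta_l}E$. Every GLT sequence is an a.c.s.\ limit of finite sums of such sequences.
\item[\bf G4.] An a.c.s.\ limit of GLT sequences whose symbols converge in measure to $\kappa$ is GLT with symbol $\kappa$.
\end{itemize}

A \emph{reduced} GLT sequence \cite{reduced} consists of principal submatrices of a GLT sequence, indexed by the grid points in a domain of positive measure. It keeps a positive limiting proportion of the rows and satisfies G1. The words \emph{of any type} will allow all $d$ and $r$ as well as reduced sequences.

\subsection{Diagonal and almost commuting matrices}

The first lemma is a joint version of the theorem of \cite{diagonal}.

\begin{lemma}\label{sort}
Let $\gamma=(\gamma_j)$ be a finite or countable family of real measurable functions on $[0,1]$, and let $Y_{j,N}$ be real diagonal matrices of size $d_N$. Suppose that, for each $p$, the joint law of the entries of $Y_{1,N},\dots,Y_{p,N}$ at a uniformly chosen diagonal position converges to the law of $(\gamma_1,\dots,\gamma_p)$. Then, after one reordering of the basis for each $N$, we have $\{Y_{j,N}\}\sim_\GLT\gamma_j(x)$ for all $j$.
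\end{lemma}
\begin{proof}
Use the metric $\sum_j2^{-j}\min(1,|y_j-y_j'|)$. Choose functions $g_N$, constant on $d_N$ equal subintervals, which converge to $\gamma$ in measure. The law of $g_N$ and the joint law of the entries have the same weak limit, so their Wasserstein distance tends to zero. Both are averages of $d_N$ point masses, so by Birkhoff's theorem some optimal coupling is a permutation. After this permutation, the step function formed by the entries of $Y_{j,N}$ converges in measure to $\gamma_j$. Now approximate $\gamma_j$ in measure by continuous functions $a$, compare $Y_{j,N}$ with $D_{d_N}(a)$, and apply G4.
\end{proof}

For uniformly bounded matrices the next lemma is in \cite{Glebsky,FK}. We include the version that we need.

\begin{lemma}\label{commute}
Let $B_1,\dots,B_p$ be sequences of Hermitian matrices, bounded in $\|\cdot\|_6$, with $\|[B_i,B_j]\|_2\to0$. Then there are orthonormal bases in which $\|\off B_j\|_2\to0$ for all $j$.
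\end{lemma}
\begin{proof}
Cut $\mathbb R$ into intervals of length $\varepsilon$ with a uniformly random offset. Let $B_j'$ be the block diagonal part of $B_j$ with respect to the corresponding spectral subspaces of $B_1$. Eigenvalues $\lambda,\lambda'$ are separated with probability at most $|\lambda-\lambda'|/\varepsilon$. By Cauchy-Schwarz, the mean of $\|B_j-B_j'\|_2^2$ is therefore at most $\varepsilon^{-1}\|B_j\|_2\|[B_1,B_j]\|_2$.

Let $\varepsilon\to0$ slowly and choose an offset for which the sum of these errors is at most its mean. Round the eigenvalues of $B_1$ to the left endpoints of the intervals, and replace $B_j$ by $B_j'$ for $j>1$. The changes are $o(1)$ in $\|\cdot\|_2$ and bounded in $\|\cdot\|_6$, hence $o(1)$ in $\|\cdot\|_4$. So the hypotheses persist, and $B_1$ now commutes with the others. Repeat with $B_2,\dots,B_p$; earlier commutation relations are preserved. Finally take a joint eigenbasis.
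\end{proof}

We also use the theorem of Kachkovskiy and Safarov \cite{KS}: for all Hermitian matrices $A,B$ there are commuting Hermitian $A',B'$ with
\begin{equation}\label{KS}
\|A-A'\|+\|B-B'\|\le C\|[A,B]\|^{1/2},
\end{equation}
where $C$ is an absolute constant.

\subsection{Few-body operators}

Let $\sigma_a(x)$, $a=1,2,3$, be the Pauli matrices at site $x$ of $(\mathbb C^2)^{\otimes N}$. The \emph{spin basis} is the standard tensor basis in lexicographic order. A \emph{word} is a product of Pauli matrices at distinct sites. The words, including $I$, form an orthonormal basis for $\|\cdot\|_2$.

An operator is \emph{$k$-body} if it is a combination of words with at most $k$ sites. The \emph{influence} of a site is the sum of the squared moduli of the coefficients of the words containing it. By \cite{MO}, a Hermitian $k$-body operator satisfies
\begin{equation}\label{hyper}
\|A\|_p\le(p-1)^{k/2}\|A\|_2,\qquad p\ge2.
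\end{equation}

\begin{definition}
Partition the sites into clusters of at most $L$ sites, and choose an orthonormal basis for the space of each cluster. The tensor products of these vectors, listed in any order, form an \emph{$L$-cluster basis}. We identify a basis with the unitary matrix having it as columns.
\end{definition}

\subsection{The total spin}

Put $\Sigma_a=\sum_x\sigma_a(x)$, so that $[\Sigma_1,\Sigma_2]=2i\Sigma_3$ and cyclically. The space $(\mathbb C^2)^{\otimes N}$ is an orthogonal sum of irreducible \emph{multiplets}. A multiplet of length $n$ is a copy of $\mathrm{Sym}^{n-1}\mathbb C^2$. It has an orthonormal basis $e_1,\dots,e_n$ with
\begin{equation}\label{ladder}
(\Sigma_1+i\Sigma_2)e_j=2\sqrt{j(n-j)}\,e_{j+1},\qquad \Sigma_3e_j=(2j-n-1)e_j.
\end{equation}
The operator $\nu=(I+\sum_a\Sigma_a^2)^{1/2}$ equals $n$ on such a multiplet, and $\tau(\nu)\le\sqrt{3N+1}$.

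The number of multiplets of length $n$ is $\frac n{N+1}\binom{N+1}{(N+1+n)/2}$ \cite{Mih}. They therefore fill a proportion $\frac{n^2}{N+1}\mathbb P(|W|=n)$ of the space, where $W$ is a sum of $N+1$ independent uniform signs. By the central limit theorem, the eigenvalue law of $\nu/\sqrt N$ converges to the Maxwell law, with density $\sqrt{2/\pi}\,t^2e^{-t^2/2}$ on $t>0$. We denote its quantile function by $\chi$.

\section{Mean-field and short-range models}\label{models}

Fix $\ell\ge1$, and let the sites form the torus $(\mathbb Z/M\mathbb Z)^\ell$, with $N=M^\ell\to\infty$. List the words on $\mathbb Z^\ell$ other than $I$, up to translation, as $w_1,w_2,\dots$, with $w_a=\sigma_a(0)$ for $a\le3$. For large $N$, let $S_j$ be the average of the $N$ translates of $w_j$, and put $X_j=\sqrt N S_j$, so that $\|X_j\|_2=1$.

A \emph{model} is a sequence
\[
\bar H_N=h(S_1,\dots,S_p),
\]
where $h$ is a nonconstant real polynomial and each monomial is averaged over all orderings of its factors. It is \emph{mean-field} if $p=3$, in which case we take $\ell=1$. The Curie-Weiss model of \cite{VKS} is
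\[
\bar H_N^{\rm CW}=-\tfrac\Gamma2S_3^2-BS_1,\qquad\Gamma>0.
\]
Polynomials of degree one give all translation-invariant interactions of finite range. Among them is the nearest-neighbor family
\begin{equation}\label{XYZ}
\bar H_N=\frac1N\sum_{\text{edges }\{x,y\}}\sum_{a=1}^3\Gamma_a\sigma_a(x)\sigma_a(y)+\sum_{a=1}^3B_aS_a,
\end{equation}
which contains the quantum Ising and Heisenberg models.

Write $h=h(0)+h_m+h_{m+1}+\cdots$ in homogeneous parts, with $m\ge1$ and $h_m\ne0$. The \emph{rescaled model} is
\[
A_N=N^{m/2}\big(\bar H_N-h(0)I\big)=\sum_{j\ge m}N^{(m-j)/2}h_j(X).
\]
By \eqref{hyper} and H\"older's inequality, each $\|h_j(X)\|_2$ is bounded. Hence $\|A_N\|_2$ is bounded and
\begin{equation}\label{leading}
\|A_N-h_m(X)\|_2\to0.
\end{equation}
Moreover $A_N$ is $k$-body for a fixed $k$. By translation invariance, every influence is at most $k\|A_N\|_2^2/N$.

\subsection{The rescaled models as GLT sequences}

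Fix measurable functions $\gamma_1,\gamma_2,\dots$ on $[0,1]$ which are independent standard Gaussian variables for Lebesgue measure.

\begin{theorem}\label{universal}
Let $L_N\to\infty$, however slowly. There are $L_N$-cluster bases $U_N$ such that, for every model,
\[
\{U_N^*A_NU_N\}\sim_{\GLT,\sigma,\lambda}h_m\big(\gamma_1(x),\dots,\gamma_p(x)\big).
\]
The bases do not depend on the model, and the symbol is nonzero almost everywhere.
\end{theorem}
\begin{proof}
Fix $p$. For a cube $Q$ of side $b$, let $X_j^Q$ be $b^{-\ell/2}$ times the sum of the translates of $w_j$ contained in $Q$. As $b\to\infty$, the Gram matrix of $X_1^Q,\dots,X_p^Q$ tends to $I$, and their norms $\|\cdot\|_6$ stay bounded by \eqref{hyper}.

The commutator of two words is zero or $\pm2i$ times a word other than $I$. In $[X_i^Q,X_j^Q]$ only $O(b^\ell)$ overlapping pairs contribute, and each word arises from $O(1)$ of them. Thus $\|[X_i^Q,X_j^Q]\|_2=O(b^{-\ell/2})$. Lemma \ref{commute} gives a basis for the cube with $\max_{j\le p}\|\off X_j^Q\|_2\le\varepsilon_b$, where $\varepsilon_b\to0$.

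Place $\lfloor M/b\rfloor^\ell$ disjoint cubes in the torus, use this basis in each, and make the remaining sites singletons. In the resulting cluster basis, the matrices
\[
Y_j=(b^\ell/N)^{1/2}\sum_Q\diag X_j^Q
\]
are diagonal. Traceless operators on different cubes are orthogonal, and a proportion $O(1/b)+o(1)$ of the translates of $w_j$ lies in no cube. Hence
\[
\limsup_{N\to\infty}\|X_j-Y_j\|_2\le\varepsilon_b+C_pb^{-1/2}.
\]
At a uniformly chosen basis vector, $(Y_1,\dots,Y_p)$ is a normalized sum of independent, identically distributed, centered random vectors. Its law converges to a centered Gaussian law, whose covariance tends to $I$ as $b\to\infty$.

So for each $p$ there are $b_p,N_p$ with the following property. For $N\ge N_p$, all $p$ errors are at most $1/p$, and the joint law is within Prokhorov distance $1/p$ of the standard Gaussian law. Let $p=p(N)\to\infty$ so slowly that $N\ge N_p$ and $b_p^\ell\le L_N$, and put $Y_j=0$ for $j>p(N)$. By Lemma \ref{sort} and G2, the bases can be ordered so that $\{U_N^*X_jU_N\}\sim_\GLT\gamma_j$ for every $j$. The formula follows from \eqref{leading}, G2 and G1. Finally, a nonzero polynomial vanishes only on a set of Gaussian measure zero.
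\end{proof}

For mean-field models there is also an explicit basis, with a two-level symbol reflecting the geometry of the sphere, as suggested in \cite{VKS}. Put
\[
n_1=2^{\lfloor N/2\rfloor},\qquad n_2=2^{\lceil N/2\rceil},\qquad q=2^{\lfloor(\log_2N)/4\rfloor}.
\]
List the bases \eqref{ladder} one after another, by increasing length. Cut the list into $n_1$ groups of $n_2$ vectors, and each group into strings of $q$ vectors. Within each group, sort the strings by the index $j$ of their first vector. Call the result $V_N$.

\begin{theorem}\label{explicit}
For every mean-field model, $\{V_N^*A_NV_N\}$ is a two-level GLT sequence with symbol $h_m(\Xi)$, where
\[
\Xi=\chi(x_1)\Big(2\sqrt{x_2(1-x_2)}\cos\theta_2,\ 2\sqrt{x_2(1-x_2)}\sin\theta_2,\ 2x_2-1\Big).
\]
In particular $\{\sqrt N\,V_N^*\bar H_N^{\rm CW}V_N\}\sim_\GLT-2B\chi(x_1)\sqrt{x_2(1-x_2)}\cos\theta_2$. If $B=0$, then $\{NV_N^*\bar H_N^{\rm CW}V_N\}\sim_\GLT-\frac\Gamma2\chi(x_1)^2(2x_2-1)^2$.
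\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1/2)$ and consider the groups with number $i_1\in[\varepsilon n_1,(1-\varepsilon)n_1]$. Their multiplets have lengths $n$ with $n/\sqrt N=\chi(i_1/n_1)+o(1)$, uniformly. Discard the at most $N$ groups that contain two different lengths.

In a remaining group, each index $j$ occurs $n_2/n+O(1)$ times. Since $q=o(n)$ and $n=o(n_2)$, all but a proportion $o(1)$ of its strings lie in a single multiplet. Call these strings good, and let $e_j$ belong to one of them and have position $i_2$ in the group. Vectors of good strings before it have index at most $j+q$, and those after it have index at least $j-q$. Hence $j/n=i_2/n_2+o(1)$ uniformly. Unless $e_j$ ends its string, $e_{j+1}$ has position $i_2+1$.

Let $\chi_\varepsilon=\min(\chi,\chi(1-\varepsilon))$. By \eqref{ladder}, the columns of $V_N^*X_3V_N$ and $V_N^*(X_1+iX_2)V_N$ belonging to such vectors agree with those of
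\[
D_{n_1}(\chi_\varepsilon)\otimes D_{n_2}(2x-1)\quad\text{and}\quad D_{n_1}(\chi_\varepsilon)\otimes T_{n_2}(e^{i\theta})D_{n_2}\big(2\sqrt{x(1-x)}\big),
\]
up to uniform errors $o(1)$ on a single diagonal. The other columns contribute rank at most $(2\varepsilon+o(1))2^N$. By G2--G4, $\{V_N^*X_aV_N\}\sim_\GLT\Xi_a$ for $a=1,2,3$. Now use \eqref{leading} and G2.
\end{proof}

\subsection{The obstruction in the spin basis}

The next theorem assumes no symmetry and no lattice geometry.

\begin{theorem}\label{obstruction}
Fix $k$. Let $H_N$ be Hermitian $k$-body matrices, written in the spin basis, with $\|H_N\|_2$ bounded and with largest influence $\iota_N\to0$.
\begin{itemize}
\item[(a)] If $\{G_N\}$ is a $d$-level $r$-block GLT sequence, then $\|H_N-G_N\|_2\ge\|H_N-\tau(H_N)I\|_2-o(1)$.
\item[(b)] If $\{G_N\}$ is GLT of any type after some reordering of the basis, then $\|H_N-G_N\|_2\ge\|\off H_N\|_2-o(1)$.
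\end{itemize}
Consequently $\{H_N\}$ is GLT after some reordering if and only if $\|\off H_N\|_2\to0$ and its eigenvalue laws converge.
\end{theorem}
\begin{proof}
In case (a), let $O_N=H_N-\tau(H_N)I$, and let $\mathcal B$ consist of the norm-bounded sequences acting on a bounded number of sites, which may vary with $N$. In case (b), let $O_N=\off H_N$, and let $\mathcal B$ consist of the norm-bounded sequences with boundedly many nonzero entries in each row and column. In both cases $\mathcal B$ is a unital $*$-algebra, and $\|O_N\|_4$ is bounded by \eqref{hyper}.

\emph{Step 1: $\{G_N\}$ is an a.c.s.\ limit of elements of $\mathcal B$.} In case (b) this follows from G3, since the property survives reordering and restriction to a positive proportion of the indices. In case (a), $n_1\cdots n_dr=2^N$, so every factor is a power of two and corresponds to a group of sites. For large fixed $s$, the matrix $D_n(a)$ is close in norm to $D_{2^s}(a)\otimes I$. Also $T_n(e^{ij\theta})-I\otimes T_{2^s}(e^{ij\theta})$ has rank at most $|j|n/2^s$. Both approximants act on $s$ sites, and G3 applies again.

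\emph{Step 2: $\tau(O_NB_N)\to0$ for $\{B_N\}\in\mathcal B$.} In case (a), only words meeting the sites of $B_N$ contribute, so the trace is $O(\sqrt{\iota_N})$.

In case (b), index the rows by $\omega\in\{\pm1\}^N$. For a nonempty set $F$ of sites, let $f_F(\omega)$ be the entry of $O_N$ joining $\omega$ to the configuration flipped on $F$. This is a polynomial of degree at most $k$ in $\omega$, coming from the words that have $\sigma_1$ or $\sigma_2$ exactly on $F$. Averaging over $\omega$, we have $\mathbb E|f_F|^2\le\iota_N$ and $\sum_F\mathbb E|f_F|^2=\|O_N\|_2^2$. Apply \eqref{hyper} to the real and imaginary parts of $f_F$, viewed as diagonal matrices. This gives
\[
\mathbb E\max_F|f_F|^4\le C\sum_F\big(\mathbb E|f_F|^2\big)^2\le C\iota_N.
\]
Since $|\tau(O_NB_N)|\le C\,\mathbb E\max_F|f_F|$, the claim follows.

\emph{Step 3: passage to the limit.} Replacing $G_N$ by its Hermitian part preserves Step 1 and does not increase the distance. We may also assume that $\|G_N\|_2$ is bounded, as the inequality is trivial when $\|G_N\|_2>2\|H_N\|_2$.

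Let $F_t(x)=t^2\operatorname{Re}(x-it)^{-1}$ for $t>0$. If a Hermitian $\{B_N\}\in\mathcal B$ is $\varepsilon$-close to $\{G_N\}$, the resolvent identity gives $\|F_t(G_N)-F_t(B_N)\|_2\le\varepsilon+2t\sqrt\varepsilon$ for large $N$. Moreover $F_t(B_N)$ is uniformly approximated by polynomials in $B_N$. Steps 1 and 2 therefore give $\tau(O_NF_t(G_N))\to0$ for each $t$. From $|x-F_t(x)|\le t^{-1/2}|x|^{3/2}$ we get
\[
|\tau(O_N(G_N-F_t(G_N)))|\le\|O_N\|_4\|G_N-F_t(G_N)\|_{4/3}\le Ct^{-1/2}.
\]
Hence $\tau(O_NG_N)\to0$, and
\[
\|O_N\|_2^2=\tau(O_NH_N)\le\|O_N\|_2\|H_N-G_N\|_2+o(1).
\]
This proves (a) and (b).

In the last assertion, necessity follows from G1 and from (b) with $G_N=H_N$. For sufficiency, $\diag H_N$ has the same limiting law as $H_N$ by the Hoffman-Wielandt inequality, so Lemma \ref{sort} and G2 apply.
\end{proof}

\begin{corollary}\label{cor}
For a model and numbers $\alpha_N>0$, let $K_N=(\bar H_N-h(0)I)/\alpha_N$.
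\begin{itemize}
\item[(i)] $\{K_N\}$ is zero-distributed if and only if $N^{m/2}\alpha_N\to\infty$.
\item[(ii)] If in some basis $\{K_N\}$ is GLT of any type with nonzero symbol, then $\alpha_N\asymp N^{-m/2}$.
\item[(iii)] In the spin basis, $\{K_N\}$ is never a $d$-level $r$-block GLT sequence with nonzero symbol.
\item[(iv)] For the Curie-Weiss model with $B\ne0$, no reordering of the spin basis makes $\{K_N\}$ GLT of any type with nonzero symbol.
\end{itemize}
\end{corollary}
\begin{proof}
Write $K_N=\beta_NA_N$. By Theorem \ref{universal}, $A_N$ has a limiting law with no atom at zero. Along a subsequence where $\beta_N\to\beta\in[0,\infty]$, the singular values of $K_N$ concentrate at zero exactly when $\beta=0$, and escape to infinity when $\beta=\infty$. With G1 this gives (i) and (ii).

By (ii), if (iii) or (iv) failed we could apply Theorem \ref{obstruction} with $H_N=G_N=K_N$. But $\|A_N-\tau(A_N)I\|_2$ stays away from zero, because the limiting law is not a point mass, and in case (iv) we have $\|\off A_N\|_2=|B|$.
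\end{proof}

\begin{remark}
The main theorem of \cite{VKS} is the Curie-Weiss case of (i) with $\alpha_N=1$.
\end{remark}

\section{Bases with bounded clusters}\label{bounded}

For a model and an integer $L\ge1$, define
\[
\delta_L=\inf\ \limsup_{N\to\infty}\|U_N^*A_NU_N-G_N\|_2,
\]
where the infimum runs over all sequences of $L$-cluster bases $U_N$ and all GLT sequences $\{G_N\}$ of any type. If $\delta_L>0$, no such bases make the rescaled model GLT.

\subsection{Joint approximate diagonalization of the total spin}

On $(\mathbb C^2)^{\otimes L}$, let $\mathcal E_\rho(L)$ be the minimum of $\sum_{a=1}^\rho\|\off\Sigma_a\|_2^2$ over all orthonormal bases.

\begin{proposition}\label{spin}
With absolute constants, for all $L\ge1$,
\[
\mathcal E_2(L)\asymp\sqrt L,\qquad \mathcal E_3(L)\asymp\sqrt L\,\log(L+1).
\]
\end{proposition}
\begin{proof}
\textbf{Upper bounds.} Suppose that every multiplet, of length $n$ say, has a basis with $\|\off\Sigma_a\|_F^2\le Kn^2$ for $a\le\rho$. Then $\mathcal E_\rho(L)\le\rho K\tau(\nu)\le\rho K\sqrt{3L+1}$. Since $\|[\Sigma_1,\Sigma_2]\|\le2n$ on the multiplet, \eqref{KS} gives $K=C$ for $\rho=2$. As $n\le L+1$, for $\rho=3$ it suffices to achieve the bound $Cn^2\log(n+1)$.

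A \emph{chain} is an orthonormal family $(e_j)$ with nondecreasing angles $\vartheta_j\in[0,\pi]$, together with the operators
\[
Te_j=\sin\vartheta_j\,e_{j+1},\qquad Ze_j=-\cos\vartheta_j\,e_j,
\]
where $T$ kills the last vector. By \eqref{ladder}, a multiplet is a chain with $\cos\vartheta_j=1-2j/n$, $\Sigma_1+i\Sigma_2=nT$ and $\Sigma_3=nZ-I$.

Given an integer $p\ge1$, round all angles down to multiples of $\pi/p$. This changes $T,Z$ by at most $\pi/p$ in norm and leaves at most $p+1$ runs of equal angles. Consider a run $e_1,\dots,e_q$, relabeled, with angle $\vartheta$ and $q\ge2p+2$. Following Berg \cite{Berg}, put $\alpha_i=\pi i/(2p)$ and
\[
u_i=\cos\alpha_i\,e_{1+i}+\sin\alpha_i\,e_{q-p+i},\qquad v_i=-\sin\alpha_i\,e_{1+i}+\cos\alpha_i\,e_{q-p+i},\qquad0\le i\le p.
\]
Redefine $Tu_i=\sin\vartheta\,u_{i+1}$ and $Tv_i=\sin\vartheta\,v_{i+1}$ for $i<p$, leaving $T$ unchanged on the orthogonal complement of these vectors. The change maps orthogonal planes to orthogonal planes and has norm at most $\pi/(2p)$, even when made in all such runs at once.

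The run is now replaced by $u_0=e_1,u_1,\dots,u_p=e_q$. The other vectors form a closed cycle
\[
e_{p+1}\to\cdots\to e_{q-p}=v_0\to\cdots\to v_p=-e_{p+1}.
\]
Its span reduces $T$ and $Z$. On it, $T$ is a multiple of a unitary and $Z$ is scalar. What remains is a chain of length at most $(p+1)(2p+1)\le6p^2$.

Apply this procedure to the remaining chain successively with $p=2^l$, for $l=\lceil\log_4n\rceil,\dots,1,0$. At the last stage, also set $T=0$ on the final chain. The perturbation $K_l$ of $T$, or of $Z$, at stage $l$ has norm at most $C2^{-l}$ and rank at most $C4^l$. Therefore $|\Tr K_l^*K_{l'}|\le C2^{-|l-l'|}$, and
\[
\Big\|\sum_lK_l\Big\|_F^2\le C\log(n+1).
\]
The final $T$ is normal and commutes with the final $Z$. Their joint eigenbasis has the required property.

\textbf{Lower bound for two components.} Fix an optimal basis and put $\mathcal E=\mathcal E_2(L)$ and $\phi=\sin(\Sigma_3/\sqrt L)$. For a basis vector $\psi$, let $\tilde\Sigma_a=\Sigma_a-\langle\psi,\Sigma_a\psi\rangle I$. Then
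\[
|\langle\phi\psi,[\Sigma_1,\Sigma_2]\psi\rangle|\le\|\tilde\Sigma_1\phi\psi\|\|\tilde\Sigma_2\psi\|+\|\tilde\Sigma_2\phi\psi\|\|\tilde\Sigma_1\psi\|,
\]
and $\|\tilde\Sigma_a\phi\psi\|\le\|\tilde\Sigma_a\psi\|+\|[\Sigma_a,\phi]\psi\|$. The mean of $\|\tilde\Sigma_a\psi\|^2$ over the basis is $\|\off\Sigma_a\|_2^2$. Since the sine is $1$-Lipschitz, $\|[\Sigma_a,\phi]\|_2\le L^{-1/2}\|[\Sigma_a,\Sigma_3]\|_2=2$. Averaging gives
\[
\mathcal E+4\sqrt{\mathcal E}\ge2\tau(\Sigma_3\phi)=2L\sin(L^{-1/2})\cos^{L-1}(L^{-1/2})\ge c\sqrt L.
\]
Thus $\mathcal E_2(L)\ge c\sqrt L$.

\textbf{Lower bound for three components.} As $\mathcal E_3\ge\mathcal E_2$, we may take $L$ large. Put $R=\sqrt L$ and $\mathcal E=\mathcal E_3(L)$, and assume $\mathcal E\le R\log R$, since otherwise we are done. In an optimal basis let $D_a=\diag\Sigma_a$ and $|D|=(\sum_aD_a^2)^{1/2}$. We show that each dyadic scale between $R^{1/2}$ and $R^{3/5}$ contributes at least $cR$ to $\mathcal E$.

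\emph{Step 1: restriction to a shell.} The commutation relations give
\[
\Big|I+\sum_a\Sigma_a\otimes\sigma_a\Big|=\nu\otimes I,\qquad\Big|\sum_aD_a\otimes\sigma_a\Big|=|D|\otimes I.
\]
For Hermitian $A,B$ with spectral projections $P_\lambda,Q_\mu$, we have
\begin{equation}\label{coupling}
\|f(A)-f(B)\|_2^2=\sum_{\lambda,\mu}|f(\lambda)-f(\mu)|^2\,\tau(P_\lambda Q_\mu),
\end{equation}
and the weights form a probability distribution. Taking $f(x)=|x|$ yields $\|\nu-|D|\|_2\le\sqrt{\mathcal E}+1$.

Now apply \eqref{coupling} to $\nu,|D|$ and $f=1_{[s,2s]}$, and average over $s\in[R,2R]$. For some $s$, the projections $\Pi=1_{[s,2s]}(\nu)$ and $\Pi'=1_{[s,2s]}(|D|)$ satisfy
\begin{equation}\label{eta}
|\tau(\Pi)-\tau(\Pi')|\le\eta^2:=\|\Pi-\Pi'\|_2^2\le2(\sqrt{\mathcal E}+1)/R\le R^{-2/5}.
\end{equation}
By the convergence to the Maxwell law, $\tau(\Pi)\ge c$.

\emph{Step 2: smoothing.} Define $\nabla_aY=\Sigma_aY-YD_a$. These maps are self-adjoint for the Frobenius inner product, commute with $Y\mapsto\Pi Y\Pi'$, and satisfy $e^{iy\nabla_a}Y=e^{iy\Sigma_a}Ye^{-iyD_a}$. For $t>0$ and a standard Gaussian variable $g$, put
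\[
\Phi_a=e^{-\nabla_a^2/(2t^2)}=\mathbb E\,e^{ig\nabla_a/t},\qquad u=\Phi_1\Phi_2\Phi_3(\Pi\Pi'),\qquad\epsilon(t)=\sum_a\|I-\Phi_aI\|_2.
\]
Then $u=\Pi u\Pi'$, and telescoping gives $\|\Pi-u\|_2\le\eta+\epsilon(t)$. We have $\nabla_aI=\off\Sigma_a$ and $\int_0^\infty(1-e^{-x^2/(2t^2)})^2t\,dt=Cx^2$. The spectral theorem for each $\nabla_a$ therefore gives
\begin{equation}\label{square}
\int_0^\infty\epsilon(t)^2\,t\,dt\le C\mathcal E.
\end{equation}

Consider the matrices $Y=\Pi Y\Pi'$ with the spectral norm. On this space $\Phi_a$ is a contraction, and $\nabla_a\Phi_a=-it\,\mathbb E[ge^{ig\nabla_a/t}]$ has norm at most $t$. Since the $D_a$ commute and $\|[\Sigma_a,\Sigma_b]\Pi\|\le8R$, the map $[\nabla_a,\Phi_b]$ has norm at most $8R/t$. From now on let $R^{1/2}\le t\le R^{3/5}$. Then
\begin{equation}\label{gradient}
\|\nabla_au\|\le t+16R/t\le17t.
\end{equation}

\emph{Step 3: a dimension count.} Adjoin $q=\lfloor(R/(102t))^2\rfloor$ auxiliary spins, with Pauli matrices $\sigma_a^{(l)}$, and extend the previous operators by the identity. Note that $cR^2/t^2\le q\le R$. The traces and norms $\tau$, $\|\cdot\|_2$ still refer to the original space.

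For each multiplet $\mathrm{Sym}^{n-1}\mathbb C^2$ in the range of $\Pi$, take the subspace $\mathrm{Sym}^{n-1+q}\mathbb C^2$ of its tensor product with the auxiliary spins. Let $P$ project onto the sum of these subspaces. On a symmetric pair of spins $\sum_a\sigma_a\otimes\sigma_a=I$. This and Schur's lemma give, respectively,
\begin{equation}\label{top}
P\sum_a\Sigma_a\sigma_a^{(l)}=(\nu-I)P,\qquad\Tr_{\rm aux}P=(I+q\nu^{-1})\Pi.
\end{equation}
Let $Q_l^\pm$ be the positive and negative spectral projections of $\Pi'\sum_aD_a\sigma_a^{(l)}$. They commute, and $Q_l^++Q_l^-=\Pi'$. The projection $Q=\prod_lQ_l^+$ has rank $2^L\tau(\Pi')$ and satisfies $\Pi'-Q\le\sum_lQ_l^-$.

For $Y_l=PuQ_l^-$, equation \eqref{top} gives
\[
(\nu-I)Y_l+Y_l|D|=P\Big(\sum_a(\nabla_au)\sigma_a^{(l)}\Big)Q_l^-=:Z_l.
\]
Here $\nu-I\ge0$, and $|D|\ge R$ on the range of $\Pi'$. So $Y_l=\int_0^\infty e^{-y(\nu-I)}Z_le^{-y|D|}dy$, and \eqref{gradient} gives $\|Y_l\|\le51t/R$. Consequently
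\[
\|Pu(I-Q)\|^2=\|Pu(\Pi'-Q)u^*P\|\le\sum_l\|Y_l\|^2\le\tfrac14.
\]

Let $\mathcal M=\operatorname{ran}P\cap\ker Q$. By \eqref{top} and \eqref{eta},
\[
\dim\mathcal M\ge\rank P-\rank Q\ge2^L(cq/R-\eta^2).
\]
A unit vector $\xi\in\mathcal M$ satisfies $\Pi\xi=\xi$ and $|\langle\xi,u\xi\rangle|\le\frac12$, so that $|\langle\xi,P(\Pi-u)\xi\rangle|\ge\frac12$. Summing the squares over an orthonormal basis of $\mathcal M$ and using \eqref{top} again,
\[
\tfrac14\dim\mathcal M\le\|P(\Pi-u)\|_F^2\le(1+q/R)\,2^L(\eta+\epsilon(t))^2.
\]
Thus $q/R\le C(\eta^2+\epsilon(t)^2)$. But $q/R\ge cR/t^2\ge cR^{-1/5}$, while $\eta^2\le R^{-2/5}$. For large $L$ it follows that $\epsilon(t)^2\ge cR/t^2$ on the whole interval $[R^{1/2},R^{3/5}]$. Inserting this in \eqref{square} gives $\mathcal E\ge cR\log R$.
\end{proof}

\subsection{The distance to the GLT class}

Two observations will be used for the lower bounds. First, conjugation by a product of unitaries over clusters of at most $L$ sites turns a $k$-body operator into a $kL$-body operator. It preserves the total weight of the words meeting a given cluster, so it multiplies the largest influence by at most $L$. Theorem \ref{obstruction}(b) then gives, for fixed $L$,
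\begin{equation}\label{reduction}
\|U_N^*A_NU_N-G_N\|_2\ge\|\off A_N\|_2-o(1),
\end{equation}
where $\off$ now refers to the cluster basis $U_N$.

Second, grouping the words by the set of clusters that they meet gives an orthogonal decomposition of the space of operators. The map $\diag$ is the tensor product of the unital, trace-preserving projections $\diag_b$ of the clusters $b$. Hence it preserves each summand.

\begin{theorem}\label{rate}
For a mean-field model, let $\rho\in\{1,2,3\}$ be the least number of real linear forms in which $h_m$ can be expressed. With constants depending only on $h_m$,
\[
\delta_L=0\ \ (\rho=1),\qquad\delta_L\asymp L^{-1/4}\ \ (\rho=2),\qquad\delta_L\asymp L^{-1/4}\sqrt{\log(L+1)}\ \ (\rho=3).
\]
The rescaled model is GLT in some cluster bases of bounded cluster size if and only if $\rho=1$, and in that case $L=1$ suffices.
\end{theorem}
\begin{proof}
A common rotation of all spins preserves the class of cluster bases. So we may assume that $h_m$ depends only on its first $\rho$ variables. If $\rho=1$, a $1$-cluster basis diagonalizes $h_m(X)$. The central limit theorem, Lemma \ref{sort} and \eqref{leading} then make $\{A_N\}$ GLT. Let $\rho\ge2$, and put $X_a^b=N^{-1/2}\sum_{x\in b}\sigma_a(x)$ for each cluster $b$.

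\emph{Upper bound.} Take $\lfloor N/L\rfloor$ clusters of size $L$, each with a basis attaining $\mathcal E_\rho(L)$, and make the other sites singletons. Let $Y_a=\diag X_a$ for $a\le\rho$. Up to terms of norm $o(1)$, each of $Y_a$ and $X_a-Y_a$ is a normalized sum of copies of one traceless Hermitian matrix on disjoint clusters. Convergence of moments in the central limit theorem gives
\[
\limsup_N\|Y_a\|_{2m}\le C,\qquad\limsup_N\|X_a-Y_a\|_{2m}\le C\sqrt{\mathcal E_\rho(L)/L},
\]
with $C$ depending only on $m$. By telescoping, H\"older's inequality and \eqref{leading},
\[
\limsup_N\|A_N-h_m(Y)\|_2\le C\sqrt{\mathcal E_\rho(L)/L}.
\]
The diagonal matrices $h_m(Y)$ have a limiting law, so they are GLT after reordering, by Lemma \ref{sort}. Proposition \ref{spin} gives the upper bound.

\emph{Lower bound.} Fix any $L$-cluster basis. Write $h_m(X)=\sum T_{a_1\dots a_m}X_{a_1}\cdots X_{a_m}$, where $T$ is a real symmetric tensor over $\mathbb R^\rho$. The part of this operator that meets exactly $m$ clusters is
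\[
W=\sum_{b_1,\dots,b_m\text{ distinct}}\ \sum_{a_1,\dots,a_m}T_{a_1\dots a_m}X_{a_1}^{b_1}\cdots X_{a_m}^{b_m}.
\]
It satisfies $\|W\|_2^2=m!\langle T,T\rangle+O(L/N)$. Let $K_b$ be the Gram matrix of $(\diag X_a^b)_{a\le\rho}$ and put $K=\sum_bK_b$, so that $0\le K\le I$. Then
\[
\|\diag W\|_2^2=m!\sum_{b_1,\dots,b_m\text{ distinct}}\langle T,(K_{b_1}\otimes\cdots\otimes K_{b_m})T\rangle\le m!\,\langle T,(K\otimes I\otimes\cdots\otimes I)T\rangle.
\]
Put $\Theta_{aa'}=\sum T_{aa_2\dots a_m}T_{a'a_2\dots a_m}$. If $v^T\Theta v=0$, then $\partial_vh_m=0$. By the minimality of $\rho$, the matrix $\Theta$ is thus positive definite. Hence
\[
\|\off A_N\|_2^2\ge m!\Tr((I-K)\Theta)-o(1)\ge c\Tr(I-K)-o(1).
\]
Finally,
\[
\Tr(I-K)=\sum_b\sum_{a\le\rho}\|\off X_a^b\|_2^2\ge\frac1N\sum_b\mathcal E_\rho(|b|)\ge\min_{1\le j\le L}\frac{\mathcal E_\rho(j)}j\ge c\,\frac{\mathcal E_\rho(L)}L,
\]
where the last step uses Proposition \ref{spin}. Together with \eqref{reduction}, this proves the lower bound.
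\end{proof}

\begin{theorem}\label{xyz}
For the model \eqref{XYZ} with at least two of $\Gamma_1,\Gamma_2,\Gamma_3$ nonzero and any field, $\delta_L\asymp L^{-1/(2\ell)}$. The constants depend only on the model and on $\ell$.
\end{theorem}
\begin{proof}
Here $m=1$. For the upper bound, place cubes of side $\lfloor L^{1/\ell}\rfloor$ as in Theorem \ref{universal}, and diagonalize the sum of the terms inside each cube. The other terms of $A_N$ are $O(NL^{-1/\ell})+o(N)$ distinct words with coefficients $O(N^{-1/2})$. The diagonalized part has a limiting law by the central limit theorem, and Lemma \ref{sort} applies.

For the lower bound, fix an $L$-cluster basis. For a cluster $b$ and a site $y\notin b$ adjacent to it, let $\Sigma_a^{b,y}$ be the sum of $\sigma_a(x)$ over the neighbors $x\in b$ of $y$. These operators have norm at most $2\ell$, and their diagonal parts commute. So, for $a\ne a'$,
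\[
2\le\|[\Sigma_a^{b,y},\Sigma_{a'}^{b,y}]\|_2\le4\ell\big(\|\off\Sigma_a^{b,y}\|_2+\|\off\Sigma_{a'}^{b,y}\|_2\big).
\]
The part of $A_N$ meeting exactly the clusters $b$ and $b'$ is $W_{bb'}=N^{-1/2}\sum_{y,a}\Gamma_a\Sigma_a^{b,y}\sigma_a(y)$, where $y$ runs over the sites of $b'$ adjacent to $b$. If $e(b,b')$ is the number of edges between the two clusters, then
\[
\|\off W_{bb'}\|_2^2\ge\|W_{bb'}-\diag_bW_{bb'}\|_2^2=\frac1N\sum_{y,a}\Gamma_a^2\|\off\Sigma_a^{b,y}\|_2^2\ge\frac cN\,e(b,b').
\]
By the Loomis-Whitney inequality, a cluster $b$ meets at least $|b|^{1-1/\ell}$ lines in some coordinate direction. When $M>L$, each of these lines contains an edge leaving $b$. Thus at least $\frac12NL^{-1/\ell}$ edges join different clusters. It follows that $\|\off A_N\|_2^2\ge cL^{-1/\ell}$, and \eqref{reduction} completes the proof.
\end{proof}

\section{Conclusions}\label{end}

The zero symbol of \cite{VKS} conceals a nonzero one at the scale $N^{-m/2}$, for mean-field and short-range models alike. This GLT structure is absent in the spin basis, and it appears in one basis common to all the models. For the Curie-Weiss model, single-spin rotations and a reordering suffice. For $S_1^2+S_2^2$, for $S_1^2+S_2^2+S_3^2$ and for the Heisenberg model, the clusters must grow, and we have found the exact order of the error when they do not.

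Some questions remain. Theorem \ref{universal} covers the Ising model in a transverse field, but Theorem \ref{xyz} does not, and we have not determined its rate. We have treated only spin $1/2$, and the analogue of Proposition \ref{spin} for larger local dimension would be of interest. The questions of \cite{VKS} on extremal eigenvalues of the restricted model are not addressed here.

\begin{thebibliography}{99}
\bibitem{diagonal} G. Barbarino, \emph{Diagonal matrix sequences and their spectral symbols}, arXiv:1710.00810 (2017)
\bibitem{reduced} G. Barbarino, \emph{A systematic approach to reduced GLT}, BIT 62, pp. 681--743 (2022)
\bibitem{BGS} G. Barbarino, C. Garoni, and S. Serra-Capizzano, \emph{Block generalized locally Toeplitz sequences: theory and applications in the multidimensional case}, Electron. Trans. Numer. Anal. 53, pp. 113--216 (2020)
\bibitem{Berg} I.D. Berg, \emph{On approximation of normal operators by weighted shifts}, Michigan Math. J. 21, pp. 377--383 (1975)
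\bibitem{Choi} M.-D. Choi, \emph{Almost commuting matrices need not be nearly commuting}, Proc. Amer. Math. Soc. 102, pp. 529--533 (1988)
\bibitem{FK} N. Filonov and I. Kachkovskiy, \emph{A Hilbert-Schmidt analog of Huaxin Lin's theorem}, arXiv:1008.4002 (2010)
\bibitem{GS} C. Garoni and S. Serra-Capizzano, \emph{Generalized locally Toeplitz sequences: theory and applications}, Vols. I and II, Springer, Cham (2017, 2018)
\bibitem{Glebsky} L. Glebsky, \emph{Almost commuting matrices with respect to normalized Hilbert-Schmidt norm}, arXiv:1002.3082 (2010)
\bibitem{GVV} D. Goderis, A. Verbeure, and P. Vets, \emph{Non-commutative central limits}, Probab. Theory Related Fields 82, pp. 527--544 (1989)
\bibitem{HMH} M. Hartmann, G. Mahler, and O. Hess, \emph{Gaussian quantum fluctuations in interacting many particle systems}, Lett. Math. Phys. 68, pp. 103--112 (2004)
\bibitem{HL} M.B. Hastings and T.A. Loring, \emph{Almost commuting matrices, localized Wannier functions, and the quantum Hall effect}, J. Math. Phys. 51, paper 015214 (2010)
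\bibitem{Herrera} D. Herrera, \emph{Constructing nearby commuting matrices for reducible representations of $su(2)$ with an application to Ogata's theorem}, arXiv:2212.06012 (2022)
\bibitem{KS} I. Kachkovskiy and Y. Safarov, \emph{Distance to normal elements in $C^*$-algebras of real rank zero}, J. Amer. Math. Soc. 29, pp. 61--80 (2016)
\bibitem{KLW} J.P. Keating, N. Linden, and H.J. Wells, \emph{Spectra and eigenstates of spin chain Hamiltonians}, Comm. Math. Phys. 338, pp. 81--102 (2015)
\bibitem{Khan} M.F. Khan, \emph{GLT matrix-sequences and few emblematic applications}, arXiv:2511.06312 (2025)
\bibitem{Kup} G. Kuperberg, \emph{A tracial quantum central limit theorem}, Trans. Amer. Math. Soc. 357, pp. 459--471 (2005)
\bibitem{Mih} V.V. Mihailov, \emph{Addition or arbitrary number of identical angular momenta}, J. Phys. A 10, p. 147 (1977)
\bibitem{MO} A. Montanaro and T.J. Osborne, \emph{Quantum boolean functions}, Chicago J. Theoret. Comput. Sci., article 1 (2010)
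\bibitem{NO} S. Nitzan and J.-F. Olsen, \emph{Balian-Low type theorems in finite dimensions}, Math. Ann. 373, pp. 643--677 (2019)
\bibitem{Ogata} Y. Ogata, \emph{Approximating macroscopic observables in quantum spin systems with commuting matrices}, J. Funct. Anal. 264, pp. 2005--2033 (2013)
\bibitem{Serra} S. Serra Capizzano, \emph{Generalized locally Toeplitz sequences: spectral analysis and applications to discretized partial differential equations}, Linear Algebra Appl. 366, pp. 371--402 (2003)
\bibitem{Tilli} P. Tilli, \emph{Locally Toeplitz sequences: spectral properties and applications}, Linear Algebra Appl. 278, pp. 91--120 (1998)
\bibitem{VKS} C.J.F. van de Ven, M.F. Khan, and S. Serra-Capizzano, \emph{GLT hidden structures in mean-field quantum spin systems}, arXiv:2504.06951 (2025)
\end{thebibliography}
\end{document}
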